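# Multi-parametric matroid interdiction – A tight bound for one parameter and linear exponents for many

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case complexity of the parametric matroid one-interdiction problem up to an inverse Ackermann factor. For a matroid with $m$ elements and rank $k$, the number of changepoints was known to lie between $\Omega(mk^{1/3})$ and $\mathcal O(\min\{mk^2,\,m^2k^{1/3}\alpha(k)\})$. We prove that it is $\mathcal O(mk\,\alpha(k))$, and that the most vital edge of a series-parallel graph can change $\Omega(mk)$ times. For any fixed number $p$ of parameters, we show that $\mathcal O(m^{2p}\alpha(m))$ polyhedra suffice to describe a solution and that $\Omega(m^{(3p+1)/2})$ can be necessary. A solution can be computed with $\mathcal O(m^{p+1}k)$ independence tests. Without interdiction, $\mathcal O(m^{p+1})$ tests suffice instead of the previous $\mathcal O(m^{2p})$, which is optimal up to a factor of $m$.

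## 1. Introduction

In a parametric matroid, the weight of each element is an affine function of $p$ real parameters, and a minimum weight basis is sought for every parameter vector. Throughout, $m$ is the number of elements, $k$ is the rank, and $\alpha$ is the inverse Ackermann function. For $p=1$, the optimal basis changes $\Theta(mk^{1/3})$ times in the worst case, cf. Dey (1998) and Eppstein (1998). For fixed $p$, there are $\mathcal O(m^{2p})$ regions with a constant optimal basis, cf. Onn (2003) and Seipp (2013). Hausbrandt and Ruzika (2025) compute them with $\mathcal O(m^{2p})$ independence tests.

The one-interdiction version asks for a *most vital element* at each parameter vector. This is an element whose removal increases the weight of a minimum weight basis the most. Hausbrandt et al. (2024) introduced the problem for $p=1$ and measured its complexity by the number of slope changes of the objective function, called *changepoints*. They proved the upper bounds $\mathcal O(mk^2)$ and $\mathcal O(m^2k^{1/3}\alpha(k))$. Their lower bound $\Omega(mk^{1/3})$ is inherited from the problem without interdiction. It thus remained open whether interdiction makes the parametric problem more complex at all.

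For fixed $p$, Hausbrandt and Ruzika (2025) bound the number of patches of the objective function by $\mathcal O(m^{(2p+1)(p+\varepsilon)})$. Their algorithm runs in time $\mathcal O(m^{p^3+3p^2+p}+m^{2p+1}f(m))$, where $f(m)$ is the time for one independence test. Larger interdiction budgets are studied by Hausbrandt and Ruzika (2024) and by Hausbrandt et al. (2025). The latter observe that the objective function is convex wherever the sorting of the weights is constant, which already implies a bound of $\mathcal O(m^{2p}k)$ for one-interdiction.

This article closes the gap for one parameter up to the factor $\alpha(k)$. There are $\mathcal O(mk\,\alpha(k))$ changepoints, and $\Omega(mk)$ of them can occur for spanning trees in series-parallel graphs. Both previous bounds thus move by a polynomial factor. For $k\in\Theta(m)$, the exponent of $m$ was known to lie between $4/3$ and $7/3$, and it turns out to be $2$. In particular, interdiction is polynomially more complex than the underlying parametric problem.

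For fixed $p$, we prove an upper bound of $\mathcal O(m^{2p}\alpha(m))$ and a lower bound of $\Omega(m^{(3p+1)/2})$. The exponent therefore grows linearly with $p$. For $p\ge2$, these two exponents do not match. We also give an algorithm with running time $\mathcal O(m^{2p+2}+m^{p+1}k\,f(m))$.

The upper bounds rest on one observation. Exchanging two neighbors in the sorting may change the replacement element of all basis elements at once. However, if the basis elements are grouped by their replacement element and only the lightest of each group is kept, at most three new functions appear. For $p=1$, we combine this with the counting argument in Theorem 3.9 of Hausbrandt et al. (2024). For $p\ge2$, we adapt the divide-and-conquer method of Pach and Sharir (1989) and Edelsbrunner (1989) for envelopes of simplices.

Section 2 collects the notation and two results from computational geometry. Sections 3 and 4 contain the upper and the lower bounds. Section 5 presents the algorithm and applies it to the problem without interdiction.

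## 2. Preliminaries

We abbreviate $S\cup\{x\}$ by $S+x$ and $S\setminus\{x\}$ by $S-x$. The number $p\ge1$ is fixed, and hidden constants may depend on it.

**Matroids.** Let $\mathcal M$ be a matroid on $E$ with $|E|=m$, rank $k\ge1$, rank function $\operatorname{rk}$ and closure operator $\operatorname{cl}$, cf. Oxley (2011). Deleting $e$ yields the matroid $\mathcal M_e$. The set of *coloops* of $S\subseteq E$ is
$$\operatorname{co}(S):=\{e\in S:\operatorname{rk}(S-e)=\operatorname{rk}(S)-1\}.$$

**Lemma 2.1.** Let $S\subseteq E$ and $x\in E\setminus S$.

(a) If $x\notin\operatorname{cl}(S)$, then $\operatorname{co}(S+x)=\operatorname{co}(S)+x$.

(b) If $x\in\operatorname{cl}(S)$, then $\operatorname{co}(S+x)=\{e\in\operatorname{co}(S):x\in\operatorname{cl}(S-e)\}$.

*Proof.* In (a), adding $x$ raises the rank of $S$ and of every set $S-e$. In (b), $x$ is not a coloop of $S+x$. An element $e\in S$ is one if and only if $\operatorname{rk}(S-e+x)=\operatorname{rk}(S)-1$, which is the stated condition. ∎

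For a linear order $\prec$ on $E$, let $S(r):=\{x:x\prec r\}$. These sets and $E$ itself are the *prefixes* of the order. The *greedy basis* is $B:=\{x:x\notin\operatorname{cl}(S(x))\}$.

**Multi-parametric matroid interdiction.** Each $e\in E$ has an affine weight $w_e\colon\mathbb R^p\to\mathbb R$ with rational coefficients. We number the elements once and for all. The order $\prec_\lambda$ sorts them by their weight at $\lambda$ and breaks ties by their number. Objects derived from this order carry the index $\lambda$. In particular, $B_\lambda$ is a minimum weight basis, and we denote its weight by $w(\lambda)$. No general position is assumed.

**Assumption 2.2.** The matroid has no coloops, i.e. $\operatorname{co}(E)=\emptyset$.

This only excludes the trivial case in which removing some element destroys all bases. Let $y_e(\lambda)$ be the minimum weight of a basis of $\mathcal M_e$, and let $y:=\max_{e\in E}y_e$ be the *optimal interdiction value function*. An element $e$ is *most vital* at $\lambda$ if $y_e(\lambda)=y(\lambda)$.

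**Problem 2.3** ($p$-parametric matroid one-interdiction problem). For each $\lambda$ in a given product $I\subseteq\mathbb R^p$ of intervals, compute a most vital element and the value $y(\lambda)$.

**Definition 2.4** (Solution). A *solution* is a cover of $I$ by convex polyhedra with disjoint interiors. Each polyhedron is labeled with an element $e$ and a basis of $\mathcal M_e$ such that, on the whole polyhedron, $e$ is most vital and the basis has minimum weight in $\mathcal M_e$. The *size* of the solution is the number of polyhedra.

The function $y$ is affine on each polyhedron. Hence, the size of a solution bounds the number of patches of $y$ and, for $p=1$, the number of changepoints. By continuity, it suffices to verify a label on a dense subset of its polyhedron. For upper bounds, we may take $I=\mathbb R^p$.

**Arrangements and envelopes.** If $w_e-w_f$ is not constant, its zero set is the *separating hyperplane* $h(e,f)$. For $R\subseteq E$, let $H(R)$ be the set of all separating hyperplanes $h(r,x)$ with $r\in R$ and $x\in E$. We write $H^=:=H(E)$. The *cells* of the arrangement $A(H)$ of a finite set $H$ of hyperplanes are the connected components of the complement of $\bigcup H$. For $r\in R$, the set $S_\lambda(r)$ is constant on each cell of $A(H(R))$.

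**Theorem 2.5** (Edelsbrunner et al. (1986, 1993)). An arrangement of $q$ hyperplanes in $\mathbb R^d$ has $\mathcal O(q^d)$ faces. For $d\ge2$, it can be computed in time $\mathcal O(q^d)$, together with the facets and an inner point of each cell.

**Theorem 2.6** (Hart and Sharir (1986), cf. Sharir and Agarwal (1995)). Let $n$ affine functions be given, each defined on an interval of $\mathbb R$. Then $\mathbb R$ can be divided into $\mathcal O(n\,\alpha(n))$ intervals with the following property. In the interior of each, either no function is defined, or one function is defined and maximal throughout.

## 3. Upper bounds

**Replacement classes.** We first describe $y$ in terms of prefixes.

**Definition 3.1** (Replacement class, candidate). For a linear order on $E$, the *replacement class* of $r\in E$ is
$$K(r):=\operatorname{co}(S(r))\setminus\operatorname{co}(S(r)+r).$$
If $K(r)\ne\emptyset$ and $e$ is its first element in the order, then $(e,r)$ is called a *candidate*.

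Note that $K(r)$ depends on the set $S(r)$, but not on the order within it. The next lemma restates Lemma 3.4 of Hausbrandt et al. (2024) in these terms.

**Lemma 3.2.** The non-empty replacement classes partition the greedy basis $B$. If $e\in K(r)$, then $B-e+r$ is the greedy basis of $\mathcal M_e$.

*Proof.* Let a prefix grow from $\emptyset$ to $E$. By Lemma 2.1, an element can become a coloop of the prefix only when it is appended, and it does so exactly if it belongs to $B$. Since $\operatorname{co}(E)=\emptyset$, each $e\in B$ ceases to be a coloop at exactly one later element $r$. This proves the first claim, and $r\notin B$ by Lemma 2.1(a).

For a prefix $S$, we have $\operatorname{rk}(S-e)=\operatorname{rk}(S)-1$ if $S$ contains $e$ but not $r$, and $\operatorname{rk}(S-e)=\operatorname{rk}(S)$ otherwise. Hence, the greedy algorithm on $\mathcal M_e$ accepts $r$ and treats all remaining elements as it does on $\mathcal M$. ∎

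Removing an element outside $B_\lambda$ does not change the optimal weight. Consequently,
$$y(\lambda)=w(\lambda)+\max\{w_r(\lambda)-w_e(\lambda): r\in E,\ e\in K_\lambda(r)\},\tag{1}$$
and the element $e$ of any maximizing pair is most vital. The maximum is attained by one of the at most $k$ candidates.

**One parameter.** Part (b) of the following lemma adapts Theorem 3.9 of Hausbrandt et al. (2024).

**Lemma 3.3.** Consider a sequence of linear orders on $E$ in which each order arises from its predecessor by exchanging two adjacent elements, and no pair is exchanged twice.

(a) Each exchange creates at most three new candidates.

(b) At most $2km$ exchanges alter the greedy basis or the set of candidates.

*Proof.* Suppose that $x'$ overtakes $x$, and let $S$ be the set of elements preceding both.

(a) For $r\notin\{x,x'\}$, the set $S(r)$ is unchanged, and so is $K(r)$. The first element of such a class can only change if the class contains both $x$ and $x'$. This holds for at most one $r$, as the classes are disjoint. The elements $r=x$ and $r=x'$ contribute at most one new candidate each.

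(b) Call the exchange *idle* if $x'\in\operatorname{cl}(S-e)$ for all $e\in E$. In this case, adding $x'$ to $S$ or to $S+x$ changes neither the rank nor, by Lemma 2.1(b), the coloops. So the greedy basis and $K(x)$ are unchanged, and $K(x')$ is empty before and after the exchange. Moreover, $x'$ is not in the greedy basis and thus lies in no class. Therefore, the candidates are unchanged as well.

To count the other exchanges, fix $x$ and let $D$ be the set of elements that have overtaken $x$ so far. No pair is exchanged twice, so $D\subseteq S$ at the moment when $x'$ overtakes $x$. Consider
$$\rho(D):=2\operatorname{rk}(D)-|\operatorname{co}(D)|\in\{0,\dots,2k\}.$$
If $x'\notin\operatorname{cl}(D)$, then adding $x'$ raises $\rho$ by one by Lemma 2.1(a). If $x'\in\operatorname{cl}(D)$, then $\rho$ does not decrease by Lemma 2.1(b).

Suppose that, in the latter case, the exchange is not idle. Then $x'\notin\operatorname{cl}(D-e)$ for some $e$. This $e$ is a coloop of $D$ but not of $D+x'$, so $\rho$ increases. Thus, each $x$ is overtaken in at most $2k$ exchanges that are not idle. ∎

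**Theorem 3.4.** For $p=1$, Problem 2.3 has a solution of size $\mathcal O(mk\,\alpha(k))$. In particular, $y$ has $\mathcal O(mk\,\alpha(k))$ changepoints.

*Proof.* List the orders of the cells of $A(H^=)$ from left to right. Connect consecutive orders by adjacent exchanges of exactly those pairs on which they differ. Two affine functions cross at most once, so Lemma 3.3 applies.

Split the sequence into $\mathcal O(m)$ consecutive blocks, each with at most $k$ exchanges that alter the greedy basis or the candidates. Each block corresponds to a possibly degenerate interval of parameter values. A block starts with at most $k$ candidates and creates at most $3k$ further ones.

For each maximal run of orders of the block in which a pair $(e,r)$ is a candidate, restrict $w_r-w_e$ to the corresponding interval. This gives at most $4k$ partial functions. By (1), their upper envelope equals $y-w$ outside the points of $H^=$. By Theorem 2.6, the block splits into $\mathcal O(k\,\alpha(k))$ intervals with one maximizing pair each.

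Finally, we subdivide at the at most $2km$ points where the greedy basis changes. Lemma 3.2 provides the labels. ∎

**Several parameters.** Formula (1) gives up to $k$ polyhedra for each of the $\mathcal O(m^{2p})$ cells of $A(H^=)$. We show that the factor $k$ can be replaced by $\alpha(m)$. To this end, we take the maximum in (1) over subsets of the pairs.

**Definition 3.5** (Piece). Let $X,R\subseteq E$, and let $H\supseteq H(R)$ be a finite set of hyperplanes. For a cell $c$ of $A(H)$, the set of affine functions
$$\Psi(c):=\{w_r-w_e: r\in R,\ e\in K_\lambda(r)\cap X\}$$
does not depend on the choice of $\lambda\in c$. A *piece* is a non-empty set of the form
$$Q(c,\psi):=\{\lambda\in c:\psi(\lambda)>\psi'(\lambda)\text{ for all }\psi'\in\Psi(c)-\psi\},\qquad\psi\in\Psi(c).$$
The number of pieces is denoted by $N(X,R,H)$.

Pieces are open and convex. By (1) and Lemma 3.2, the closures of the pieces of $(E,E,H^=)$ form a solution. We start with the one-dimensional case.

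**Lemma 3.6.** For $p=1$, we have $N(X,R,H)\le|H|+\mathcal O\big((m|R|+|X|^2)\,\alpha(m)\big)$.

*Proof.* For $r\in R$, the points of $H(\{r\})$ divide $\mathbb R$ into at most $m$ open intervals on which $K_\lambda(r)$ is constant. On those with $K_\lambda(r)\cap X\neq\emptyset$, consider the maximum of $w_r-w_e$ over $e\in K_\lambda(r)\cap X$.

Its slope can only change at a point $\lambda=h(e,e')$ with $e,e'\in K_\lambda(r)\cap X$. The classes at this point are disjoint, so each pair $\{e,e'\}$ is responsible for at most one $r$. Hence, these maxima consist of at most $m|R|+|X|^2$ affine segments in total.

Apply Theorem 2.6 to the segments and subdivide at the points of $H$. Each resulting open interval meets at most one piece, and each piece meets at least one interval. ∎

Restricting all weights to a hyperplane $h$ yields a $(p-1)$-parametric instance on the same matroid, with the same order at every point of $h$. We write $N^h$ for its numbers of pieces. For $h\notin H$, let $H|_h$ be the set of non-empty intersections of members of $H$ with $h$. If $H\supseteq H(R)$, then $H|_h$ contains the corresponding separating hyperplanes of the restricted instance.

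**Lemma 3.7.** Let $H\supseteq H(R)$.

(a) If $X\times R$ is the union of the products $X_i\times R_i$ with $X_i\subseteq X$ and $R_i\subseteq R$, then $N(X,R,H)\le\sum_iN(X_i,R_i,H)$.

(b) If $p\ge2$ and $h\notin H$ is a hyperplane, then $N(X,R,H+h)\le N(X,R,H)+N^h(X,R,H|_h)$.

*Proof.* (a) Let $Q(c,\psi)$ be a piece, and choose $i$ such that $\psi$ arises from a pair in $X_i\times R_i$. Discarding competitors only enlarges $Q(c,\psi)$. So $(c,\psi)$ also defines a piece of $(X_i,R_i,H)$.

(b) Adding $h$ splits exactly the pieces that meet $h$, each into two. Let $Q(c,\psi)$ be such a piece. Then $c\cap h$ is a cell of $A(H|_h)$, and at some point of it, $\psi$ exceeds all other members of $\Psi(c)$. Hence, $(c\cap h,\psi|_h)$ defines a piece of the restricted instance, and no other member of $\Psi(c)$ has the restriction $\psi|_h$. Different split pieces thus yield different pieces on $h$. ∎

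**Theorem 3.8.** Problem 2.3 has a solution of size $\mathcal O(m^{2p}\alpha(m))$.

*Proof.* Let $\bar m=4^L$ with $m\le\bar m<4m$. For $t=0,\dots,L$, set $q_t:=\bar m^2/4^t$. Let $N_p(t)$ be the maximum of $N(X,R,H)$ over all $p$-parametric weights on $\mathcal M$ and all triples with
$$|X|\le\bar m/2^t,\qquad|R|\le\bar m/4^t,\qquad H\supseteq H(R),\qquad|H|\le q_t.$$
The bounds on $X$ and $R$ imply $|X|^2\le q_t$ and $|H(R)|\le m|R|\le q_t$. We prove by induction on $p$ that
$$N_p(t)\in\mathcal O\big(\bar m^{2p}\,4^{-t}\,\alpha(m)\big)\quad\text{uniformly in }t.\tag{2}$$
The theorem is the case $t=0$. For $p=1$, the claim follows from Lemma 3.6.

Let $p\ge2$ and $t<L$. Split $X$ into two and $R$ into four parts that satisfy the size bounds for $t+1$. For each of the eight products $X'\times R'$, we have $N(X',R',H(R'))\le N_p(t+1)$.

Now add the remaining hyperplanes of $H$ one at a time. By Lemma 3.7(b), each of them adds at most $N_{p-1}(t)$ pieces, because the restricted triple satisfies the bounds for $t$. Lemma 3.7(a) gives
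$$N_p(t)\le8\,N_p(t+1)+8\,q_t\,N_{p-1}(t).$$

For $t=L$, there are $\mathcal O(\bar m^p)$ cells, each with at most $\bar m^{1/2}$ functions. So $N_p(L)\in\mathcal O(\bar m^{p+1/2})$. Unrolling the recursion and using $8^L=\bar m^{3/2}$, we obtain
$$
\begin{aligned}
N_p(t)&\le8^{L-t}N_p(L)+\sum_{u=t}^{L-1}8^{u-t+1}q_u\,N_{p-1}(u)\\
&\in\mathcal O\Big(8^{-t}\bar m^{p+2}+\bar m^{2p}\alpha(m)\,8^{-t}\sum_{u\ge t}2^{-u}\Big).
\end{aligned}
$$
Since $p+2\le2p$, this proves (2). ∎

## 4. Lower bounds

All our instances come from one family of binary matroids, in which the functions $y_e$ can be read off directly.

**Definition 4.1** (Wedge instance). Let $P$ and $V$ be disjoint finite sets, and let $(P_v)_{v\in V}$ be non-empty subsets that cover $P$. Take linearly independent vectors $u_i$, $i\in P\cup V$, over $\mathrm{GF}(2)$. The ground set consists of

- one element $e$ with vector $u_e$ for each $e\in P$, and
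- a *wedge* for each $v\in V$, which has two non-empty *sides*. The elements of the first side have the vector $u_v$, and those of the second have the vector $u_v+\sum_{e\in P_v}u_e$.

An element $e\in P$ has the constant weight $c_e-C$. The elements of the wedges have arbitrary affine weights. Let $\varphi_v^+(\lambda)$ and $\varphi_v^-(\lambda)$ be the smallest weights on the two sides of $v$, and set
$$\varphi_v:=\max\{\varphi_v^+,\varphi_v^-\},\qquad\gamma_e:=\min\{\varphi_v:e\in P_v\}-c_e\quad(e\in P).$$

The matroid has rank $|P|+|V|$ and no coloops. A *wedge with tip $\tau$* has one element per side, with weights $\lambda-\tau$ and $\tau-\lambda$, so that $\varphi_v=|\lambda-\tau|$. A *flat wedge* has one element per side, and both have the same constant weight.

**Lemma 4.2.** Let $I$ be bounded and $C$ be sufficiently large. Then, on $I$,
$$w=\sum_{e\in P}(c_e-C)+\sum_{v\in V}\min\{\varphi_v^+,\varphi_v^-\},\qquad y=w+C+\max_{e\in P}\gamma_e,$$
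and the most vital elements are exactly the maximizers of $\gamma_e$.

*Proof.* For large $C$, the elements of $P$ come first in every order $\prec_\lambda$. After contracting $P$, the matroid is a direct sum whose summands are the wedges, each of rank one. So $B_\lambda$ consists of $P$ and the lightest element of each wedge.

Let $e\in P$ and $x\notin B_\lambda$. The set $B_\lambda-e+x$ is a basis if and only if $x$ belongs to a wedge $v$ with $e\in P_v$ and lies on the side opposite to the basis element of $v$. The lightest such $x$ in $v$ has weight $\varphi_v$. By Lemma 3.2, $y_e$ is attained by a single exchange. Hence, $y_e=w+C+\gamma_e$.

A basis element in a wedge can be exchanged for another element of that wedge, at a cost that is bounded on $I$ independently of $C$. Thus, no element outside $P$ is most vital for large $C$. ∎

**One parameter.** The first construction lets one oscillating function pass $n$ thresholds in each half-period.

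**Example 4.3** (Staircase). Let $n\ge2$, $P=\{1,\dots,n\}$ and $c_e=e$. For $i=0,\dots,n$, take a wedge with tip $4ni$ and $P_v=P$. For each $e\in P$, take a flat wedge of weight $2e$ with $P_v=\{e\}$.

This matroid is graphic. Start from a path with the edges $1,\dots,n$. Join its two ends by $n+1$ paths of length two, and join the ends of each of its edges by one path of length two. The resulting graph is series-parallel and has rank $3n+1$.

For $\lambda\in[0,4n^2]$, let $Z(\lambda)$ be the distance from $\lambda$ to the nearest tip. The interval consists of $2n$ *flanks*, on each of which $Z$ runs linearly between $0$ and $2n$. We have
$$\gamma_e=\min\{Z,2e\}-e.$$
If $1\le e<n$ and $2e\le Z\le2e+2$, then $\gamma_{e'}=e'$ for $e'\le e$ and $\gamma_{e'}=Z-e'$ for $e'>e$. Therefore,
$$\max_{e'\in P}\gamma_{e'}=\max\{\gamma_e,\gamma_{e+1}\}=\max\{e,\ Z-e-1\}.\tag{3}$$
The unique maximizer is $e$ at $Z=2e$, and it is $1$ at $Z=0$. At $Z=2e+1$, it changes between $e$ and $e+1$, and the slope of (3) changes too.

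The function $w$ is affine on each flank. By Lemma 4.2, there are $2n(n-1)$ changepoints at which the most vital element changes.

**Theorem 4.4.** Let $k\ge7$ and $m\ge2k$. There is a series-parallel graph with at most $m$ edges, rank at most $k$ and one-parametric edge weights for which the most vital edge changes at $\Omega(mk)$ changepoints of $y$.

*Proof.* Let $n:=\lfloor(k-1)/3\rfloor$ and $J:=\lfloor(m-n)/(4n+2)\rfloor$. Then $n\ge2$, $J\ge1$ and $J\in\Omega(m/k)$. We repeat the staircase $J$ times without raising the rank, using the familiar device of tangents to a parabola.

For $j=0,\dots,J-1$, let $W_j:=8n^2j+[0,4n^2]$, let $\mu_j$ be the midpoint of $W_j$, and set
$$T_j(\lambda):=(\lambda-\mu_j)^2-\lambda^2.$$
This function is affine. On $W_j$, it is strictly smaller than every other $T_{j'}$.

Replace each of the $4n+2$ wedge edges $x$ of Example 4.3 by $J$ parallel edges with the weights
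$$w_x(\lambda-8n^2j)+\Theta\,T_j(\lambda),\qquad j=0,\dots,J-1.$$
The graph remains series-parallel, has rank $3n+1\le k$, and has $n+J(4n+2)\le m$ edges. Choose $\Theta$ so large that, on each $W_j$, copy $j$ is the lightest edge of every side. Then choose $C$ as in Lemma 4.2.

On $W_j$, the functions $\varphi_v^\pm$ and $\gamma_e$ are those of Example 4.3, translated and increased by the common affine function $\Theta T_j$. Each $W_j$ thus contains $2n(n-1)$ changepoints of the required kind. In total, there are $2Jn(n-1)\in\Omega(mk)$ of them. ∎

**Corollary 4.5.** For $m\ge2k$ and $k\ge7$, the worst-case number of changepoints lies between $\Omega(mk)$ and $\mathcal O(mk\,\alpha(k))$. This holds for arbitrary matroids as well as for graphic matroids.

**Several parameters.** The staircase crosses a given height only once per flank. To multiply the number of regions by further parameters, we need a function that oscillates often between two fixed heights.

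**Example 4.6** (Sawtooth). Let $s\ge2$, $n=s^2$ and $P=\{0,\dots,s-1\}^2$. For all $t,a,b\in\{0,\dots,s-1\}$, take

- a wedge with tip $8nt+2a$ whose set $P_v$ consists of the pairs with first entry $a$, and
- a wedge with tip $8nt+6n+2sb$ whose set $P_v$ consists of the pairs with second entry $b$.

These are $2n$ wedges, so the instance has $5n$ elements. Set $c_{(a,b)}:=3n+sb-a$.

Let $U_t:=[8nt+3n,\ 8nt+4n-1]$. Among the tips of the wedges with $(a,b)\in P_v$, the points $8nt+2a$ and $8nt+6n+2sb$ are consecutive, and they enclose $U_t$. Their distance is $2c_{(a,b)}$. Hence, on $U_t$,
$$\gamma_{(a,b)}(\lambda)=-\big|\lambda-(8nt+3n+a+sb)\big|.$$
The number $a+sb$ takes each value in $\{0,\dots,n-1\}$. So $\max_e\gamma_e$ equals $0$ at the integers of $U_t$ and $-1/2$ at the $n-1$ midpoints between them. We call these midpoints *valleys*. There are $s(n-1)$ valleys in total.

**Theorem 4.7.** There are $p$-parametric instances on binary matroids with at most $m$ elements such that every cover of $I$ by connected sets, each with an element that is most vital throughout, has $\Omega(m^{(3p+1)/2})$ members. In particular, every solution has at least this size.

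*Proof.* Let $n=s^2$ be the largest square with $5pn+2\le m$. We may assume that $s\ge2$. Take the disjoint union of one staircase in the parameter $\lambda_1$ and one sawtooth in each of the parameters $\lambda_2,\dots,\lambda_p$. This is again a wedge instance, with $5pn+2$ elements. Let $I:=[0,4n^2]\times[0,8ns]^{p-1}$.

We rescale the staircase. With $\delta:=1/(4n+8)$, multiply its wedge weights by $\delta$ and set $c_e:=\delta(e+n+1)$. This does not change which staircase elements maximize $\gamma_e$. Their maximum previously ranged over $[-1,n]$ and now lies in $[-1/4,0)$. Choose $C$ as in Lemma 4.2.

Call $\lambda\in I$ a *witness* if $Z(\lambda_1)=2e$ for some $e\in\{2,\dots,n-1\}$ and all of $\lambda_2,\dots,\lambda_p$ are valleys. The number of witnesses is
$$2n(n-2)\,\big(s(n-1)\big)^{p-1}\in\Omega\big(m^{(3p+1)/2}\big).$$
At a witness, all sawtooth elements have a $\gamma$-value of at most $-1/2$. So the staircase element $e$ is the only most vital element.

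Suppose that a member $Q$ of the cover contains two witnesses. Then both belong to the same $e$, and $e$ is most vital throughout $Q$. There are two cases.

If the witnesses differ in a coordinate $i\ge2$, an integer of some $U_t$ lies between their $i$-th coordinates. As $Q$ is connected, it contains a point with this $i$-th coordinate. There, a sawtooth element has $\gamma$-value $0>\gamma_e$, a contradiction.

Otherwise, their first coordinates lie on different flanks. Then $Q$ contains a point with $Z\in\{0,2n\}$, at which the staircase element $1$ or $n$ has a larger $\gamma$-value than $e$. This is again a contradiction.

Thus, each member of the cover contains at most one witness. ∎

## 5. Algorithms

There can be $\Theta(m^{2p})$ different sortings, but they share far fewer prefixes. By Definition 3.1, the prefixes carry all the information that we need from the matroid. We therefore store, for each prefix $S$, one basis $B_S$ of $S$ and the set $\operatorname{co}(S)$. We count arithmetic operations at unit cost.

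**Algorithm 1** (An algorithm for the $p$-parametric matroid one-interdiction problem).

1. Compute $A(H^=)$ and an inner point $\lambda_c$ of each cell $c$.
2. Initialize a table with $B_\emptyset=\operatorname{co}(\emptyset)=\emptyset$.
3. For each cell $c$, do the following.
   1. Sort $E$ at $\lambda_c$ and run through the prefixes $S+x$ by increasing size, where $x$ is the last element of the prefix. Skip those that are already in the table.
   2. If $B_S+x$ is independent, store $B_{S+x}:=B_S+x$ and $\operatorname{co}(S+x):=\operatorname{co}(S)+x$.
   3. Otherwise, store $B_{S+x}:=B_S$ and $\operatorname{co}(S+x):=\{e\in\operatorname{co}(S):B_S-e+x\text{ is dependent}\}$.
   4. Read off the greedy basis $B$ and the candidates $(e,r)$ from the table. For each distinct function $w_r-w_e$, test whether it exceeds all the others at some point of $c$. If so, output the closure of its piece with the label $(e,\,B-e+r)$.

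**Theorem 5.1.** Algorithm 1 computes a solution of size $\mathcal O(m^{2p}\alpha(m))$. It uses $\mathcal O(m^{p+1}k)$ independence tests and runs in time $\mathcal O(m^{2p+2}+m^{p+1}k\,f(m))$.

*Proof.* If $e\in\operatorname{co}(S)$, then $B_S-e$ is a basis of $S-e$. So the table is correct by Lemma 2.1. On a cell of $A(H^=)$, the candidates attain the maximum in (1). Hence, the output consists of the closures of the pieces of $(E,E,H^=)$, and Theorem 3.8 bounds their number.

To count the table entries, add $\varepsilon$ times the number of $x$ to each weight $w_x$. For small $\varepsilon>0$, this removes all ties at the finitely many points $\lambda_c$ and preserves the orders there. The graphs of the modified weights are $m$ hyperplanes in $\mathbb R^{p+1}$, and each prefix is the set of hyperplanes below some cell of their arrangement. By Theorem 2.5, there are $\mathcal O(m^{p+1})$ prefixes. Each new prefix requires at most $k+1$ independence tests.

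Step 1 takes time $\mathcal O(m^{2p})$ for $p\ge2$ and amounts to sorting for $p=1$. We keep the table in a binary trie of incidence vectors, so that one access takes time $\mathcal O(m)$. Sorting and all accesses then take time $\mathcal O(m^2)$ per cell.

For a cell with $d_c$ facets, Step 3.4 solves at most $k$ linear programs with $p+1$ variables and $\mathcal O(k+d_c)$ constraints. Each takes linear time by Megiddo (1984). Since $\sum_cd_c\in\mathcal O(m^{2p})$, the stated running time follows. ∎

The same table reduces the number of independence tests for the problem without interdiction. Here, Assumption 2.2 is not needed. The lower bound uses the standard argument of hiding one dependent set in a uniform matroid, cf. Jensen and Korte (1982).

**Theorem 5.2.** The $p$-parametric matroid problem can be solved with $\mathcal O(m^{p+1})$ independence tests. Every deterministic algorithm that solves it for all matroids on $m$ elements needs $\Omega(m^p)$ tests in the worst case.

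*Proof.* For the upper bound, run Algorithm 1 without the sets $\operatorname{co}(S)$. Each prefix then requires one test. The greedy basis of a cell consists of the elements $x$ with $|B_{S(x)+x}|>|B_{S(x)}|$.

For the lower bound, choose weights whose graphs are in general position in $\mathbb R^{p+1}$. Their arrangement has at least $\binom m{p+1}$ cells, and different cells have different sets of hyperplanes below them. So, for some $k\in\{1,\dots,m-1\}$, there are $\Omega(m^p)$ sets $S$ of size $k$ that consist of the $k$ strictly lightest elements at some $\lambda$.

Run the algorithm on the uniform matroid of rank $k$. It must report $S$ at this $\lambda$. Declaring $S$ dependent and leaving all other sets unchanged yields another matroid of rank $k$, for which this answer is wrong. Hence, the algorithm has to test every such $S$. ∎

The weight set decomposition for $d$ objectives is a $(d-1)$-parametric problem. It can thus be computed with $\mathcal O(m^d)$ independence tests, compared with $\mathcal O(m^{2d-2})$ in Hausbrandt and Ruzika (2025).

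## 6. Conclusion

With one parameter, the optimal interdiction value function has between $\Omega(mk)$ and $\mathcal O(mk\,\alpha(k))$ changepoints in the worst case, and series-parallel graphs already attain the lower bound. With $p$ parameters, the worst-case size of a smallest solution lies between $\Omega(m^{(3p+1)/2})$ and $\mathcal O(m^{2p}\alpha(m))$. The number of independence tests can be kept at $m^{p+\mathcal O(1)}$, with and without interdiction.

We have not determined the exact exponent for $p\ge2$. Doubling every element makes $y$ equal to $w$, so an upper bound with an exponent below $2p$ would also have to hold for the number of regions without interdiction. It also remains open whether the factor $\alpha(k)$ is necessary for $p=1$.

## References

Dey, T. K. (1998). Improved bounds for planar $k$-sets and related problems. *Discrete & Computational Geometry*, 19, 373–382.

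Edelsbrunner, H. (1989). The upper envelope of piecewise linear functions: Tight bounds on the number of faces. *Discrete & Computational Geometry*, 4, 337–343.

Edelsbrunner, H., O'Rourke, J., and Seidel, R. (1986). Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, 15, 341–363.

Edelsbrunner, H., Seidel, R., and Sharir, M. (1993). On the zone theorem for hyperplane arrangements. *SIAM Journal on Computing*, 22, 418–429.

Eppstein, D. (1998). Geometric lower bounds for parametric matroid optimization. *Discrete & Computational Geometry*, 20, 463–476.

Hart, S., and Sharir, M. (1986). Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes. *Combinatorica*, 6, 151–177.

Hausbrandt, N., Bachtler, O., Ruzika, S., and Schäfer, L. E. (2024). Parametric matroid interdiction. arXiv:2310.05147.

Hausbrandt, N., Nemesch, L., and Ruzika, S. (2025). An approximation framework for parametric matroid interdiction problems. arXiv:2511.11085.

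Hausbrandt, N., and Ruzika, S. (2024). The parametric matroid $\ell$-interdiction problem. arXiv:2408.07546.

Hausbrandt, N., and Ruzika, S. (2025). Multi-parametric matroids – Applications to interdiction and weight set decomposition. arXiv:2503.08178.

Jensen, P. M., and Korte, B. (1982). Complexity of matroid property algorithms. *SIAM Journal on Computing*, 11, 184–190.

Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. *Journal of the ACM*, 31, 114–127.

Onn, S. (2003). Convex matroid optimization. *SIAM Journal on Discrete Mathematics*, 17, 249–253.

Oxley, J. (2011). *Matroid Theory* (2nd ed.). Oxford University Press.

Pach, J., and Sharir, M. (1989). The upper envelope of piecewise linear functions and the boundary of a region enclosed by convex plates: Combinatorial analysis. *Discrete & Computational Geometry*, 4, 291–309.

Seipp, F. (2013). *On Adjacency, Cardinality, and Partial Dominance in Discrete Multiple Objective Optimization*. PhD thesis, TU Kaiserslautern.

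Sharir, M., and Agarwal, P. K. (1995). *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press.
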